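\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,a4wide}
\journal{}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rem}[thm]{Remark}
\newdefinition{exmp}[thm]{Example}

\newcommand{\CS}{\mathfrak{C}_S}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{\LARGE Convex series of extreme semilinear copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a semilinear copula is a countable convex combination of extreme semilinear copulas. Let $\ell$ be the logarithmic measure of the set where its diagonal violates the known extremality condition. For $0<T<\infty$, non-increasing weights $(c_n)$ serve for all semilinear copulas with $\ell\le T$ if, and only if, $(1+T)c_n\le\sum_{k>n}c_k$ for every $n$. If $\ell<\infty$ and the weights may depend on the copula, the weight left after $n$ terms can be made at most $2^{-n+o(n)}$, and for some such copulas it is always at least $2^{-n}$. If $\ell=\infty$, a series need not exist: we construct semilinear copulas all of whose Choquet measures are atomless, and we determine exactly which lower tails allow this. By contrast, every semilinear quasi--copula is a convex series of extreme semilinear quasi--copulas.
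\end{abstract}
\end{frontmatter}

\section{Introduction}

Copulas separate the dependence among random variables from their marginal behaviour (see, e.g., \cite{DS,Nel}). A common way to understand a family of copulas is to write its members as mixtures of elementary ones. Here we consider the semilinear copulas of \cite{DKMS}, each of which is determined by its diagonal section. Recent work has shown that this family is closed under the Markov product \cite{MT} and is homeomorphic to the Hilbert cube \cite{DFT}, and has found the exact regions for several of its measures of association \cite{FLS}.

Semilinear copulas form a compact convex set $\CS$. Durante, Fern\'andez-S\'anchez and \'Ubeda-Flores \cite{DFU} proved that a copula $C\in\CS$ with diagonal $\delta$ belongs to the set $\Ext(\CS)$ of extreme points exactly when
\[
\Gamma_\delta=\left\{x\in\,]0,1]\colon \frac1x<\frac{\delta'(x)}{\delta(x)}<\frac2x\right\}
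\]
is a null set. The Krein--Milman Theorem then approximates every semilinear copula by finite mixtures of such copulas, and Choquet's Theorem represents it exactly as an integral of them. In \cite{DFU} both descriptions are made explicit for the subclass generated by the diagonals $(mx)\vee x^2$.

Between these descriptions lies the question whether the integral can be replaced by a series
\begin{equation}\label{eq:exp}
C=\sum_{n\ge1}c_nE_n,\qquad E_n\in\Ext(\CS),\quad c_n\ge0,\quad \sum_{n\ge 1}c_n=1.
\end{equation}
We call \eqref{eq:exp} an \emph{expansion} of $C$, and we write $r_n=\sum_{k>n}c_k$. For unit balls of Banach spaces, such series were studied by Aron, Lohman and Su\'arez \cite{AL,ALS}. We are not aware of earlier results on them for semilinear copulas.

Our purpose is to find how far the Choquet representation can be improved in this direction. The answer involves a quantitative form of the criterion of \cite{DFU}. Define the \emph{slack} of $C$ by
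\[
\ell(C)=\int_{\Gamma_\delta}\frac{dx}{x}\in[0,\infty],
\]
so that the extreme points are the copulas of slack zero. We prove the following.
\begin{itemize}
\item For $0<T<\infty$, non-increasing weights $(c_n)$ can be used for every copula of slack at most $T$ if, and only if, $(1+T)c_n\le r_n$ for all $n$ (Theorem \ref{T:weights}).
\item Every copula of finite slack has an expansion with $r_n\le2^{-n+o(n)}$. There are copulas of arbitrarily small slack for which every expansion has $r_n\ge2^{-n}$ (Theorem \ref{T:rate}).
\item Some copulas of infinite slack have only atomless Choquet measures. Such a copula can have any lower tail that is possible in $\CS$, except when the diagonal is of exact order $x$ or $x^2$ at $0$. In these two cases an expansion always exists (Theorem \ref{T:tail}). We also find the weakest condition on the distribution of $x\delta'(x)/\delta(x)$ under $dx/x$ that guarantees an expansion (Theorem \ref{T:distr}).
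\item In the class of semilinear quasi--copulas, every element is a convex series of extreme points of that class (Theorem \ref{T:quasi}).
\end{itemize}

The first result is modelled on a theorem of Kakeya \cite{Kak}, by which the subsums of non-increasing weights fill $[0,1]$ exactly when $c_n\le r_n$ for all $n$. Its proof uses a time-dependent version of the greedy expansion of real numbers \cite{Ren}. The second result combines the chattering principle of control theory \cite{War} with a construction of subset sums.

\section{Preliminaries}

We write $\lambda$ for the Lebesgue measure, $M(u,v)=u\wedge v$ and $\Pi(u,v)=uv$. Relations involving derivatives hold almost everywhere, and sets defined through derivatives are considered up to null sets. A (lower) \emph{semilinear copula} is a copula of the form
\begin{equation}\label{eq:semi}
C_\delta(u,v)=(u\wedge v)\,\frac{\delta(u\vee v)}{u\vee v},\qquad (u,v)\in[0,1]^2,
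\end{equation}
where $0/0:=0$. We rely on the following facts from \cite[Theorem 4]{DKMS} and \cite[Theorems 2 and 3]{DFU}.

\begin{thm}\label{T:known}
Let $\delta\colon[0,1]\to[0,1]$ satisfy $\delta(0)=0$ and $\delta(1)=1$. Then $C_\delta$ is a copula if, and only if, $\delta(x)/x$ is non-decreasing and $\delta(x)/x^2$ is non-increasing on $]0,1]$. In that case, $C_\delta\in\Ext(\CS)$ if, and only if, $\lambda(\Gamma_\delta)=0$.
\end{thm}

It is convenient to work with the \emph{profile} $f(t)=e^t\delta(e^{-t})$, $t\ge0$, which depends linearly on $C_\delta$. Let $\K$ be the convex cone of all $f\colon[0,\infty[\,\to[0,\infty[$ such that $f$ is non-increasing and $e^tf(t)$ is non-decreasing. We call $f(0)=\sup f$ the \emph{mass} of $f$. By Theorem \ref{T:known}, the profiles of semilinear copulas are the elements of $\K$ of mass $1$. The non-zero elements of $\K$ are exactly the functions
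\[
f(t)=f(0)\exp\left(-\int_0^t\theta_f(s)\,ds\right)
\]
with $f(0)>0$ and a measurable \emph{rate} $\theta_f\colon[0,\infty[\,\to[0,1]$. For a profile, $\theta_f(t)=x\delta'(x)/\delta(x)-1$ at $x=e^{-t}$. We set
\[
N(f)=\{t\colon 0<\theta_f(t)<1\},\qquad \ell(f)=\lambda(N(f)),
\]
which agrees with the definition of the slack.

A non-zero $g\in\K$ is \emph{pure} if $\ell(g)=0$. Thus an expansion is an identity $f=\sum_ng_n$, where $g_n$ is pure or zero and has mass $c_n$. For $f,g\in\K$ we write $g\preceq f$ if $f-g\in\K$. As $\K$ is closed under pointwise limits, the sum $g$ of any subseries of an expansion of $f$ satisfies $g\preceq f$.

We say that $h\in\K$ is an \emph{$n$-step remainder} of $f$ if $f-h$ is a sum of $n$ pure functions. A sequence of successive remainders whose masses tend to $0$ produces an expansion.

\begin{lem}\label{L:order}
Let $f,g\in\K$ be non-zero and let $w=g/f$, so that $w'=(\theta_f-\theta_g)w$.
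\begin{enumerate}
\item[(a)] We have $g\preceq f$ if, and only if,
\begin{equation}\label{eq:order}
w\,\theta_g\le\theta_f\quad\text{and}\quad w\,(1-\theta_g)\le1-\theta_f .
\end{equation}
In that case $w\le1$, $\theta_g=\theta_f$ outside $N(f)$, and $N(g)\subseteq N(f)$.
\item[(b)] If $g,h\preceq f$, $h\ne0$ and $\ell(f)\le T<\infty$, then $g/h\le e^Tg(0)/h(0)$.
\item[(c)] If $g\preceq f$ is pure, $-f'\le\varepsilon$ on $[s,\infty[$ and $g(s)>\varepsilon$, then $g$ is constant on $[s,\infty[$.
\end{enumerate}
\end{lem}

\begin{proof}
The inequalities \eqref{eq:order} say that $(f-g)'\le0$ and $(e^t(f-g))'\ge0$, and their sum says that $g\le f$. This gives (a). In (b), the derivative of $\ln(g/h)$ is at most $1$ and vanishes outside $N(f)$. In (c), we have $-g'\in\{0,g\}$ and $-g'\le\varepsilon$ on $[s,\infty[$. Hence $g'=0$ as long as $g>\varepsilon$, and the claim follows by continuity.
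\end{proof}

\section{Expansions with prescribed weights}

We first show that a fixed proportion of a function of finite slack can be removed in one step.

\begin{lem}\label{L:greedy}
Let $f\in\K$ be non-zero with $\ell(f)\le T<\infty$, and let $0<c\le f(0)/(2+T)$. Then there is a pure $g\preceq f$ of mass $c$.
\end{lem}

\begin{proof}
Put $a=\theta_ff=-f'$. We look for a pure function that decays exactly on the set where it does not exceed $a$. Let $g_0(t)=ce^{-t}$ and
\[
A_k=\{g_k\le a\},\qquad g_{k+1}(t)=c\exp\bigl(-\lambda(A_k\cap[0,t])\bigr).
\]
Clearly $g_1\ge g_0$. By induction, the functions $g_k$ increase and the sets $A_k$ decrease. If $g=\sup_kg_k$, then $\bigcap_kA_k=\{g\le a\}=:A$, and so $g(t)=c\exp(-\lambda(A\cap[0,t]))$. Hence $g$ is pure and $\theta_g=\one_A$.

Consider $R=f/g$. On $A$ we have $R'=(1-\theta_f)R\ge0$, while outside $A$ we have $R'=-a/g>-1$. At a point outside $A$ where $R\ge1$ we have $a<g\le f$, so either $a=0$ or the point lies in $N(f)$. Thus
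\[
R'\ge-\one_{N(f)}\qquad\text{wherever }R\ge1 .
\]
Since $R(0)\ge2+T$, the function $R$ cannot reach the value $1$, and therefore $R\ge2$ everywhere.

On $A$, condition \eqref{eq:order} reads $g\le a$, which holds by definition. Outside $A$ it reads $g\le f-a$, which holds because $f-a>f-g\ge g$.
\end{proof}

This leads to the following characterization.

\begin{thm}\label{T:weights}
Let $0<T<\infty$, and let $c_1\ge c_2\ge\dots\ge0$ have sum $1$. Every $C\in\CS$ with $\ell(C)\le T$ has an expansion with weights $(c_n)$ if, and only if,
\begin{equation}\label{eq:kakeya}
(1+T)\,c_n\le\sum_{k>n}c_k\qquad\text{for every }n\ge1 .
\end{equation}
\end{thm}

\begin{proof}
Suppose that \eqref{eq:kakeya} holds. Then all the weights are positive and $c_n\le r_{n-1}/(2+T)$, where $r_0=1$. Let $f_0$ be the profile of $C$. If $f_{n-1}$ has mass $r_{n-1}$ and slack at most $T$, Lemma \ref{L:greedy} gives a pure $g_n\preceq f_{n-1}$ of mass $c_n$. The function $f_n=f_{n-1}-g_n$ has mass $r_n$ and, by Lemma \ref{L:order}(a), slack at most $T$. Since $r_n\to0$, we get $f_0=\sum_ng_n$.

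Conversely, suppose that $r_n<(1+T)c_n$ for some $n$. Then $r_n<1$, so we can choose $\varepsilon$ with
\[
r_n<(1+T)\varepsilon<\min\{1,(1+T)c_n\}.
\]
Consider
\begin{equation}\label{eq:test}
f(t)=1-\varepsilon\,(t\wedge T),
\end{equation}
which corresponds to $\delta(x)=x+\varepsilon x\ln(x\vee e^{-T})$. On $]0,T[$ we have $0<-f'=\varepsilon<1-\varepsilon T\le f$. Hence $f\in\K$ and $\ell(f)=T$.

Assume that $f=\sum_kg_k$ is an expansion with weights $(c_k)$. For $k\le n$ we have $c_k\ge c_n>\varepsilon$, so $g_k$ is constant by Lemma \ref{L:order}(c). Therefore $h=\sum_{k>n}g_k\in\K$ equals $r_n-\varepsilon t$ on $[0,T]$. Letting $t\uparrow T$ in $-h'\le h$ gives $(1+T)\varepsilon\le r_n$, a contradiction.
\end{proof}

\begin{cor}\label{C:geom}
Let $0<T<\infty$ and $q=(1+T)/(2+T)$. Every $C\in\CS$ with $\ell(C)\le T$ can be written as
\[
C=(1-q)\sum_{n\ge1}q^{n-1}E_n,\qquad E_n\in\Ext(\CS).
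\]
Any non-increasing weights that serve for all these copulas satisfy $r_n\ge q^n$. Moreover, one of these copulas has no expansion with a weight larger than $1-q$.
\end{cor}

\begin{proof}
Condition \eqref{eq:kakeya} is equivalent to $r_n\ge q\,r_{n-1}$, which gives the first two claims. For the last one, take \eqref{eq:test} with $\varepsilon=1/(2+T)=1-q$. A pure $g\preceq f$ of mass $c>\varepsilon$ would be constant. As above, $f-g\in\K$ would then give $(1+T)\varepsilon\le1-c$, that is, $c\le\varepsilon$.
\end{proof}

\begin{rem}
Finite sums do not suffice in general. Suppose that a profile $f$ is a sum of pure functions $g_1,\dots,g_n$ and that $f'$ is locally absolutely continuous. Fix $S\subseteq\{1,\dots,n\}$, and consider the set of times at which the rates equal to $1$ are exactly those indexed by $S$. On this set $-f'=\sum_{i\in S}g_i$, and so, almost everywhere on it, $-f''=\sum_{i\in S}g_i'=f'$. Hence $f''+f'=0$, and the copula is of the form $\alpha M+(1-\alpha)\Pi$.
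\end{rem}

\section{The optimal rate of an expansion}

The ratio $q$ in Corollary \ref{C:geom} tends to $1$ as $T$ grows. We now show that the ratio $1/2$ can be reached asymptotically for every finite $T$, once the weights are adapted to the copula. The difficulty is that pure functions whose initial values form a binary progression decay at different times, so their ratios drift. We shall make them all decay at almost the same average rate.

For a non-zero $f\in\K$ put $\mu_f=\theta_f\wedge(1-\theta_f)$. The first of three lemmas brings the rate close to $1/2$ in few steps.

\begin{lem}\label{L:centre}
Let $\ell(f)\le T<\infty$, $0<\kappa\le1/2$, $0<\eta\le1$, and
$n=\lceil(2+T)(2T-\ln(\kappa\eta))\rceil$. Then $f$ has a non-zero $n$-step remainder $h$ such that $|\theta_h-1/2|\le\eta$ on $G=\{\mu_f\ge\kappa\}$ and $\mu_h\ge\mu_f/2$ on $[0,\infty[$.
\end{lem}

\begin{proof}
Assume $f(0)=1$. Let $p\in\K$ have mass $\kappa e^{-T}$, rate $1/2$ on $G$, and rate $\theta_f$ elsewhere. Since $\lambda(G)\le T$, we have $p/f\le\kappa$, and \eqref{eq:order} gives $p\preceq f$. Applying Lemma \ref{L:greedy} $n$ times, we get a non-zero $n$-step remainder $u$ of $f-p$ with
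\[
u(0)\le\Bigl(1-\frac1{2+T}\Bigr)^n\le\kappa\eta e^{-2T}.
\]
By Lemma \ref{L:order}(b), $u\le\eta p$. The function $h=p+u$ is an $n$-step remainder of $f$, and $\theta_h=(p\theta_p+u\theta_u)/(p+u)$. Thus $|\theta_h-\theta_p|\le\eta$ and $\mu_h\ge\mu_p/2\ge\mu_f/2$.
\end{proof}

The second lemma is combinatorial. It uses two known ideas: subset sums of random residues are nearly uniform (see, e.g., \cite{IN}), and small biases can be removed by a small change of the distribution (see, e.g., \cite{AGM}). We write $v(S)=\sum_{i\in S}v_i$.

\begin{lem}\label{L:design}
Let $m\ge160$, $d=\lceil10\log_2m\rceil$ and $n=m+4d$. There are positive integers $v_1,\dots,v_n$, with sum $V\ge2^m$, such that:
\begin{enumerate}
\item[(a)] every integer in $[0,V]$ equals $v(S)$ for some $S\subseteq\{1,\dots,n\}$;
\item[(b)] for every integer $U$ with $|U/V-1/2|\le1/(20m)$ there is a random set $S$ such that $v(S)=U$ almost surely and $\mathbb P(i\in S)=U/V$ for every $i$.
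\end{enumerate}
\end{lem}

\begin{proof}
Put $H=2^m$. The list consists of $1,2,\dots,2^{m-1}$, of numbers $z_1,\dots,z_d\in\{1,\dots,H\}$ to be chosen, and of $3d$ copies of $H$. The powers of $2$ represent $0,\dots,H-1$, and no other number exceeds $H$. Hence (a) holds.

For $0\le j<m$ and $x\in\mathbb Z/H\mathbb Z$, let $\rho_j(x)$ be $1$ or $-1$ according as the $j$th binary digit of $x$ is $0$ or $1$. The function $\rho_j$ is a square wave of period $2^{j+1}$. Its $k$th Fourier coefficient with respect to this period has modulus at most $1/|k|$ for $0<|k|\le2^j$, and its mean is $0$. So $\|\widehat{\rho_j}\|_1\le2m$. As this norm is submultiplicative, each function $F$ of the form $\rho_j$ or $\rho_i\rho_j$, with $i\ne j$, satisfies
\[
\widehat F(0)=0,\qquad\|\widehat F\|_1\le4m^2 .
\]

Given an integer $U$, consider the following functions of $\sigma\in\{0,1\}^d$: the constant $\chi_0=1$, the $d$ functions $(-1)^{\sigma_i}$, and the $m$ functions $\rho_j(U-\sigma\cdot z)$. Denote them by $\chi_0,\dots,\chi_{m+d}$; there are at most $2m$ of them. Let $I+\Delta$ be their Gram matrix under the uniform distribution of $\sigma$. The diagonal of $\Delta$ is zero, and so are the entries that involve no $\rho_j$. Every other entry is the mean of $\psi(\sigma)F(U-\sigma\cdot z)$, where $\psi$ is $1$ or some $(-1)^{\sigma_i}$ and $F$ is as above. Its modulus is at most
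\begin{equation}\label{eq:entry}
\sum_{k=1}^{H-1}|\widehat F(k)|\prod_{i=1}^d\frac{|1\pm\omega^{kz_i}|}{2},
\end{equation}
where $\omega=\exp(2\pi\sqrt{-1}/H)$ and the signs depend only on $\psi$. This bound does not depend on $U$.

Choose the $z_i$ independently and uniformly. Each factor of the product in \eqref{eq:entry} then has second moment $1/2$, so the expectation of \eqref{eq:entry} is at most $4m^22^{-d/2}\le4m^{-3}$. There are at most $4m^2$ entries. Hence we can fix $z$ such that, for every $U$, the moduli of the entries of $\Delta$ add up to at most $16/m\le1/10$.

Now let $U$ be as in (b) and put $\vartheta=U/V$. Let $y$ solve $(I+\Delta)y=b$, where $b=(1,1-2\vartheta,\dots,1-2\vartheta)$. With $e_0=(1,0,\dots,0)$ we have
\[
\|y-e_0\|_1\le\frac{10}9\,\|b-e_0-\Delta e_0\|_1\le\frac{10}9\Bigl(\frac15+\frac1{10}\Bigr)=\frac13 .
\]
Thus $\sum_iy_i\chi_i$ is positive. It has mean $b_0=1$, so it is a probability density on $\{0,1\}^d$. If $\sigma$ has this density, then each $\sigma_i$, and each of the $m$ lowest binary digits of $U-\sigma\cdot z$, equals $1$ with probability $\vartheta$.

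Since $3dH\le V\le5dH$, we have $dH\le U\le3dH$, and so $0\le U-\sigma\cdot z\le3dH$. Let $S$ select the $z_i$ with $\sigma_i=1$, the powers of $2$ given by the $m$ lowest digits of $U-\sigma\cdot z$, and $\lfloor(U-\sigma\cdot z)/H\rfloor$ copies of $H$ chosen uniformly at random. Then $v(S)=U$. All copies of $H$ are selected with the same probability $\vartheta'$. Taking expectations gives $\vartheta V=\vartheta(V-3dH)+3dH\vartheta'$, whence $\vartheta'=\vartheta$.
\end{proof}

The third lemma turns these random sets into pure functions.

\begin{lem}\label{L:block}
For every $m\ge160$ there is $\gamma_m>0$ with the following property. Suppose that $\ell(f)<\infty$ and that $|\theta_f-1/2|\le1/(40m)$ on a set $G\subseteq N(f)$ with $\lambda(N(f)\setminus G)\le\gamma_m$. Then, for $n$ as in Lemma \ref{L:design}, $f$ has an $n$-step remainder $h$ such that
\[
0<h(0)\le10\cdot2^{-m}f(0),\qquad\mu_h\ge\tfrac14\wedge(4\mu_f).
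\]
\end{lem}

\begin{proof}
Take $v_1,\dots,v_n$ from Lemma \ref{L:design}, put $W=V+10$, and define $\gamma_m$ by $V(e^{2\gamma_m}-1)=1/10$. Assume $f(0)=1$ and write $\theta=\theta_f$. We construct sets $S(t)$, depending measurably on $t$, such that
\begin{equation}\label{eq:choice}
\begin{cases}
S(t)=\emptyset, & \text{if }\theta(t)W<3,\\
S(t)=\{1,\dots,n\}, & \text{if }\theta(t)W>W-3,\\
3\le\theta(t)W-v(S(t))\le7, & \text{otherwise.}
\end{cases}
\end{equation}
Outside $G$, in the third case, we use Lemma \ref{L:design}(a) to arrange $v(S(t))=V\wedge(\lfloor\theta(t)W\rfloor-3)$.

On $G$ the third case always occurs. Divide $[0,\infty[$ into finitely many intervals, each meeting $G$ in measure at most $\gamma_m$. Split each intersection further according to the value of $U=\lfloor\theta V\rfloor$. Let $P$ be a resulting piece of positive measure, and let $\bar\theta\in[U/V,(U+1)/V]$ be the mean of $\theta$ on $P$. Since $1/V\le1/(40m)$, Lemma \ref{L:design}(b) applies to both $U$ and $U+1$. A mixture of the two laws gives a random set $S$ with $v(S)\in\{U,U+1\}$ and $\mathbb P(i\in S)=\bar\theta$ for all $i$.

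Partition $P$ into parts whose measures are proportional to the probabilities of the possible values of $S$, and let $S(t)$ take the corresponding value on each part. Then $|\theta W-v(S(t))-10\theta|\le1$ on $P$, so \eqref{eq:choice} holds. Moreover, $\one_{\{i\in S(t)\}}-\theta(t)$ has integral zero over $P$. This function also vanishes outside $N(f)$, and therefore
\[
\left|\int_0^t\bigl(\one_{\{i\in S(s)\}}-\theta(s)\bigr)\,ds\right|\le2\gamma_m\qquad\text{for all $i$ and $t$.}
\]

Let $g_i$ be the pure function with mass $v_i/W$ and rate $\one_{\{i\in S(t)\}}$, and put $x_i=Wg_i/f$. The last estimate gives $\sum_i|x_i-v_i|\le1/10$. For $h=f-\sum_ig_i$ we have
\[
\alpha:=\frac{-Wh'}{f}=\theta W-\sum_{i\in S(t)}x_i,\qquad
\beta:=\frac{W(h+h')}{f}=(1-\theta)W-\sum_{i\notin S(t)}x_i,
\]
and $Wh/f=\alpha+\beta\in[9.9,10.1]$. In the third case of \eqref{eq:choice}, $\alpha,\beta\ge2.9$. In the first, $\alpha=\mu_fW\in[0,3[$ and $\beta>6.9$. The second case is symmetric to the first. Hence $h\in\K$, and $\mu_h=(\alpha\wedge\beta)/(\alpha+\beta)$ is at least $1/4$ in the third case and at least $4\mu_f$ in the others. Finally, $h(0)=10/W\le10\cdot2^{-m}$.
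\end{proof}

We can now determine the optimal exponential rate.

\begin{thm}\label{T:rate}
\leavevmode
\begin{enumerate}
\item[(a)] Every $C\in\CS$ with $\ell(C)<\infty$ has an expansion with $r_n\le2^{-n+o(n)}$, where the term $o(n)$ may depend on $C$.
\item[(b)] For every $T\in\,]0,\infty[$ there is $C\in\CS$ with $\ell(C)=T$ such that every expansion of $C$ satisfies $r_n\ge2^{-n}$ for all $n$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $f$ be the profile of $C$ and let $T=\ell(C)$. All non-zero remainders of $f$ have slack at most $T$. For such a remainder $h$, put $X(h)=\{0<\mu_h<1/4\}$.

Suppose that $\lambda(X(h))\le\gamma_m$. We can then apply Lemma \ref{L:centre} with $\kappa=1/4$ and $\eta=1/(40m)$, followed by Lemma \ref{L:block} with $G=\{\mu_h\ge1/4\}$. We call this a \emph{round of size $m$}. It takes $m+O_T(\ln m)$ steps and yields a non-zero remainder $\tilde h$ with
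\begin{equation}\label{eq:round}
\tilde h(0)\le10\cdot2^{-m}h(0),\qquad\mu_{\tilde h}\ge\tfrac14\wedge(2\mu_h),\qquad N(\tilde h)\subseteq N(h).
\end{equation}

Choose $\kappa\in\,]0,1/2]$ with $\lambda(\{0<\mu_f<\kappa\})\le\gamma_{160}$. Lemma \ref{L:centre}, with this $\kappa$ and $\eta=1/4$, gives a remainder $f_0$ with $\lambda(X(f_0))\le\gamma_{160}$. The numbers
\[
\varepsilon_k=\lambda\bigl(\{0<\mu_{f_0}<2^{-k-2}\}\bigr)
\]
decrease to $0$. Put $m_0=160$. Put $m_{k+1}=m_k+1$ if $\varepsilon_{k+1}\le\gamma_{m_k+1}$, and $m_{k+1}=m_k$ otherwise. Then $\varepsilon_k\le\gamma_{m_k}$, $m_k\le160+k$ and $m_k\to\infty$. Obtain $f_{k+1}$ from $f_k$ by a round of size $m_k$. This is possible because \eqref{eq:round} gives $\lambda(X(f_k))\le\varepsilon_k$ by induction.

Let $\Sigma_k=m_0+\dots+m_{k-1}$. Both $k$ and $m_k$ are $o(\Sigma_k)$. The function $f_k$ is reached after $n_k=(1+o(1))\Sigma_k$ steps and has mass at most $10^k2^{-\Sigma_k}$. Hence, for $n_k\le n<n_{k+1}$,
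\[
r_n\le10^k2^{-\Sigma_k}=2^{-n+o(n)} .
\]

(b) Let $f$ be the profile with rate $\theta(t)=\sin^2(1/t)$ on $]0,T]$ and $0$ afterwards. Given an expansion, write $f=g_1+\dots+g_n+h$ with $h\in\K$ of mass $r_n$. Since $-g_i'\in\{0,g_i\}$ and $0\le-h'\le h$, for almost every $t$ there is $S\subseteq\{1,\dots,n\}$ with
\[
0\le\theta(t)f(t)-\sum_{i\in S}g_i(t)\le h(t).
\]
By continuity this is true for every $t\in\,]0,T]$. Each $y\in[0,1]$ is a value of $\theta$ at points arbitrarily close to $0$. Passing to the limit along such points, we find $S$ with $0\le y-\sum_{i\in S}c_i\le r_n$. So $2^n$ intervals of length $r_n$ cover $[0,1]$.
\end{proof}

\section{Semilinear copulas of infinite slack}

A \emph{Choquet measure} of $C\in\CS$ is a probability measure on $\Ext(\CS)$ with barycentre $C$. We call $C$ \emph{diffuse} if its profile $f$ admits no pure $g\preceq f$. If a Choquet measure of $C$ has an atom of size $c$ at a copula with profile $g$, then $cg\preceq f$. Hence all Choquet measures of a diffuse copula are atomless, and such a copula has no expansion.

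We begin with a sufficient condition for an expansion to exist.

\begin{lem}\label{L:suff}
A non-zero $f\in\K$ has an expansion if
\begin{equation}\label{eq:small}
\int_{\{\theta_f\le\eta\}}\theta_f(t)\,dt<\infty\qquad\text{for some }\eta>0 .
\end{equation}
\end{lem}

\begin{proof}
We show that $f=g+h$, where $g,h\in\K$ have mass $f(0)/2$, $\ell(g)<\infty$, and $h$ again satisfies \eqref{eq:small}. Repeating this splitting writes $f$ as a series of functions of finite slack, and each of them has an expansion by Corollary \ref{C:geom}.

Write $\theta=\theta_f$. By dominated convergence there is $\varepsilon\in\,]0,1/4]$ such that $B=\{\theta\le\varepsilon\}$ satisfies $\int_B\theta\le1/4$. Let $z$ solve
\[
z(0)=\frac12,\qquad
z'=\begin{cases}
-\theta(1-z) & \text{on }B,\\
(\theta z)\wedge\bigl((1-\theta)(1-z)\bigr) & \text{outside }B.
\end{cases}
\]
The right-hand side is measurable in $t$, bounded at $z=0$ and $1$-Lipschitz in $z$, so there is a unique locally absolutely continuous solution on $[0,\infty[$. The constant $1$ solves the same equation, whence $z<1$. As long as $z\ge0$ we have $z'\ge-\theta\one_B$. It follows that $z\ge1/4$, that $z'\ge0$ outside $B$, and that $\int_{B^c}z'\le3/4$.

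Put $g=(1-z)f$ and $h=zf$. Their rates $\theta_g=\theta+z'/(1-z)$ and $\theta_h=\theta-z'/z$ are given by
\[
(\theta_g,\theta_h)=\Bigl(0,\frac\theta z\Bigr)\ \text{ on }B,\qquad
(\theta_g,\theta_h)=\Bigl(1\wedge\frac\theta{1-z},\ 0\vee\frac{\theta+z-1}z\Bigr)\ \text{ outside }B.
\]
All these values lie in $[0,1]$, so $g,h\in\K$. On $D=B^c\cap\{\theta_h\le\varepsilon/2\}$ we have $z'=z(\theta-\theta_h)\ge\varepsilon/8$, and thus $\lambda(D)\le6/\varepsilon$. Outside $B$, $\theta_g<1$ implies $\theta_h=0$. Hence $N(g)\subseteq D$ and $\ell(g)<\infty$. Finally,
\[
\int_{\{\theta_h\le\varepsilon/2\}}\theta_h\le4\int_B\theta+\lambda(D)<\infty .\qedhere
\]
\end{proof}

The obstruction to an expansion comes from long periods in which the rate is too small for a pure summand to decay. For $k\ge1$, we call $[s,s']$ a \emph{trap of order $k$} for a rate $\theta$ if
\[
\theta\in[0,e^{-s-k}]\cup\{1\}\ \text{ on }[s,s']\qquad\text{and}\qquad\int_s^{s'}\theta\,\one_{\{\theta<1\}}\ge s+k .
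\]

\begin{lem}\label{L:trap}
A semilinear copula whose rate has traps of all orders is diffuse.
\end{lem}

\begin{proof}
Let $f$ be the profile and $\theta$ its rate, and suppose that $g\preceq f$ is pure. Choose $k$ with $g(0)>e^{-k}$, and let $[s,s']$ be a trap of order $k$. The function $w=g/f$ satisfies $w(s)\ge g(0)e^{-s}>e^{-s-k}$.

Consider a point of $[s,s']$ where $w>e^{-s-k}$. By \eqref{eq:order}, either $\theta=1$ and $\theta_g=1$, or $\theta<w$ and $\theta_g=0$. In both cases $w'=w\,\theta\one_{\{\theta<1\}}\ge0$. Hence $w$ stays above $e^{-s-k}$ on the whole trap, and $w(s')\ge w(s)e^{s+k}>1$. This contradicts $g\le f$.
\end{proof}

\begin{exmp}\label{E:diffuse}
Let $s_1=0$ and $s_{k+1}=s_k+(s_k+k)e^{s_k+k}+1$. Let $\theta$ be a non-increasing $C^\infty$ function equal to $e^{-s_k-k}$ on $[s_k,s_{k+1}-1]$ for every $k$. This interval is a trap of order $k$. Therefore
\[
\delta(x)=x\exp\left(-\int_0^{-\ln x}\theta(t)\,dt\right),
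\]
which is $C^\infty$ on $]0,1]$, generates a diffuse semilinear copula.

The construction can also be started at any $s_1>0$, after an arbitrary rate on $[0,s_1[$. Two semilinear copulas whose rates agree on $[0,s_1[$ differ by at most $e^{-s_1}$. Hence the diffuse copulas are dense in $\CS$.
\end{exmp}

The extremality criterion of Theorem \ref{T:known} depends only on the distribution of the rate, that is, on the image of $\lambda$ under $\theta_f$. Among conditions of this kind, \eqref{eq:small} cannot be weakened.

\begin{thm}\label{T:distr}
For a measurable $\theta\colon[0,\infty[\,\to[0,1]$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\int_{\{\theta\le\eta\}}\theta<\infty$ for some $\eta>0$;
\item[(b)] every semilinear copula whose rate has the same distribution as $\theta$ has an expansion;
\item[(c)] no semilinear copula whose rate has the same distribution as $\theta$ is diffuse.
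\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{L:suff} shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails. We construct disjoint bounded measurable sets $P_1,Q_1,P_2,Q_2,\dots$ in this order. Let $P_k$ be the part of $[0,k]$ not yet used, and let $s_k=\lambda(P_1\cup Q_1\cup\dots\cup P_k)$. Since (a) fails, the set $\{\theta\le e^{-s_k-k}\}$ contains a bounded set $Q_k$, disjoint from the previous ones, with $\int_{Q_k}\theta\ge s_k+k$.

These sets partition $[0,\infty[$. Place the non-increasing rearrangements of the restrictions of $\theta$ to $P_1,Q_1,P_2,\dots$ on consecutive intervals. The resulting rate has the same distribution as $\theta$, and the interval corresponding to $Q_k$ is a trap of order $k$. By Lemma \ref{L:trap}, (c) fails.
\end{proof}

The same dichotomy holds in terms of the lower tail. The two limits below exist in $[0,\infty]$ by Theorem \ref{T:known}, and the first one is the lower tail dependence coefficient.

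\begin{thm}\label{T:tail}
For the diagonal $\delta_0$ of a semilinear copula, the following are equivalent:
\begin{enumerate}
\item[(a)] $\lim_{x\downarrow0}\delta_0(x)/x>0$ or $\lim_{x\downarrow0}\delta_0(x)/x^2<\infty$;
\item[(b)] every $C_\delta\in\CS$ with $\lim_{x\downarrow0}\delta(x)/\delta_0(x)=1$ has an expansion;
\item[(c)] no $C_\delta\in\CS$ with $\lim_{x\downarrow0}\delta(x)/\delta_0(x)=1$ is diffuse.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\theta_0$ be the rate associated with $\delta_0$. Condition (a) says that $\int_0^\infty\theta_0<\infty$ or $\int_0^\infty(1-\theta_0)<\infty$. Either alternative implies \eqref{eq:small} with $\eta=1/2$. Since (a) passes from $\delta_0$ to every $\delta$ in (b), we conclude that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails. Divide $[0,\infty[$ into consecutive intervals $I_j$ of length $1/j$, and choose a set $A$ with $\lambda(A\cap I_j)=\int_{I_j}\theta_0$ for all $j$. Then $\int_0^t(\one_A-\theta_0)\to0$ as $t\to\infty$, and both $A$ and its complement have infinite measure.

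We define a rate $\theta$ in stages, keeping track of $J(t)=\int_0^t(\theta-\one_A)$. Stage $k$ begins at a time $s_k$ with $J(s_k)=0$, where $s_1=0$. It consists of repetitions of the following cycle:
\begin{itemize}
\item put $\theta=1$ on $A$ and $\theta=e^{-s_k-k}$ outside $A$, until $J$ reaches $1/k$;
\item then put $\theta=0$, until $J$ returns to $0$.
\end{itemize}
Both phases end in finite time, and each cycle adds $1/k$ to the integral of $\theta\one_{\{\theta<1\}}$. Let the stage end, at time $s_{k+1}$, after $\lceil k(s_k+k)\rceil$ cycles. Then $[s_k,s_{k+1}]$ is a trap of order $k$, and in particular $s_k\to\infty$. The copula $C_\delta$ with rate $\theta$ is diffuse by Lemma \ref{L:trap}. Since $0\le J\le1/k$ during stage $k$, we have
\[
\ln\frac{\delta_0(e^{-t})}{\delta(e^{-t})}=\int_0^t(\theta-\theta_0)\longrightarrow0 .
\]
Hence (c) fails.
\end{proof}

\begin{exmp}
The Cuadras--Aug\'e copulas, whose diagonals are $x^{1+\theta}$ with $\theta\in[0,1]$, have constant rate. They have expansions by Lemma \ref{L:suff}.

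The continuous mixtures considered in \cite[Section 4]{DFU} also have expansions. Indeed, a mixture of the diagonals $(mx)\vee x^2$ with mixing measure $\nu$ has lower tail dependence coefficient $\int m\,d\nu(m)$, which is positive unless the copula is $\Pi$. For a mixture of the diagonals $(x^2/p)\wedge x$ with $p\in\,]0,1]$, the part coming from $p\in\,]2^{-k},2^{-k+1}]$ is zero or has slack at most $k\ln2$, so Corollary \ref{C:geom} applies to each part.
\end{exmp}

\begin{rem}
Theorem \ref{T:rate}(a) needs the finiteness of the slack even among copulas that have expansions. Given a probability vector $(p_k)$, consider the profile $f(t)=\sum_{k\ge1}p_ke^{-t/k}$. It has an expansion, being a countable mixture of Cuadras--Aug\'e profiles. Since $-f'$ decreases and $f\to0$, Lemma \ref{L:order}(c) shows that every pure $g\preceq f$ satisfies $g\le-f'$. Hence every expansion has $r_n\ge f(t)+nf'(t)$ for all $t$. For $n\ge2$ and $t=n^2$ this gives
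\[
r_n\ge\sum_{k\ge1}p_ke^{-n^2/k}\Bigl(1-\frac nk\Bigr)\ge\frac1{2e}\sum_{k\ge n^2}p_k-ne^{-n},
\]
which can tend to $0$ as slowly as we wish.
\end{rem}

\section{Convex series of extreme semilinear quasi-copulas}

Finally, consider the class $\mathfrak Q_S$ of quasi--copulas of the form \eqref{eq:semi}. In terms of profiles, the results of \cite{DKMS} and \cite[Section 6]{DFU} read as follows. The map that sends $Q\in\mathfrak Q_S$ with profile $f$ to $a=-f'$ is an affine bijection onto
\[
\mathcal A=\left\{a\in L^1([0,\infty[)\colon 0\le a\le1,\ \int_0^\infty a\le1\right\},
\]
and the extreme points correspond to the functions $\one_A$ with $\lambda(A)\le1$. Here no analogue of a diffuse copula exists. The exhaustion argument below parallels the result of \cite{ALS} for unit balls.

\begin{thm}\label{T:quasi}
Every semilinear quasi--copula is a countable convex combination of extreme semilinear quasi--copulas.
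\end{thm}

\begin{proof}
We first show that every $a\in\mathcal A$ equals $c\one_A+(1-c)b$ for some $c\in\,]0,1[$ and $\one_A,b\in\mathcal A$. If $\lambda(\{a>0\})\le1$, take $c=1/2$ and $A=\{a\ge1/2\}$. Then $b=2a-\one_A$ has values in $[0,1]$ and vanishes outside $\{a>0\}$, so $b\in\mathcal A$. If $\lambda(\{a>0\})>1$, then $\lambda(\{a=1\})<1$. Hence, for small $c\in\,]0,1/2[$, there is a set $A$ of measure $1$ with $\{a>1-c\}\subseteq A\subseteq\{a\ge c\}$, and $(a-c\one_A)/(1-c)\in\mathcal A$.

Now put $a_0=a$ and $r_0=1$. Given $a_{n-1}\in r_{n-1}\mathcal A$, choose $c_n\in[0,r_{n-1}]$ and $\one_{A_n}\in\mathcal A$ such that
\[
a_n:=a_{n-1}-c_n\one_{A_n}\in r_n\mathcal A,\qquad r_n:=r_{n-1}-c_n,
\]
with $c_n$ at least half the supremum of its admissible values. Then $r_n\downarrow r$ and $a_n\downarrow a_\infty\in r\mathcal A$.

Suppose that $r>0$. By the first part, $a_\infty-c\one_A\in(r-c)\mathcal A$ for some $c\in\,]0,r[$ and $\one_A\in\mathcal A$. Since $a_{n-1}-a_\infty\in(r_{n-1}-r)\mathcal A$, the value $c$ is admissible at every step. Thus $c_n\ge c/2$ for all $n$, which is impossible. Hence $r=0$ and $a=\sum_nc_n\one_{A_n}$.
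\end{proof}

In particular, the copula of Example \ref{E:diffuse} is a convex series of extreme semilinear quasi--copulas, although no extreme semilinear copula can be split off from it within $\CS$.

\section{Conclusions}

For semilinear copulas of finite slack, the Choquet integral can be replaced by a series. We have characterized the non-increasing weights that serve for a given bound on the slack, and we have shown that $1/2$ is the optimal worst-case exponential rate when the weights depend on the copula. For infinite slack, the integral may be unavoidable. Theorems \ref{T:distr} and \ref{T:tail} settle what the distribution of the rate, or the lower tail, can guarantee. They do not decide every individual case, and a characterization of all semilinear copulas that have an expansion remains open.

\end{document}
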